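\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dH}{\,dH^{M-1}}

\begin{document}

\title{A Short Proof of the Causal Interpretation of\\ Quantile Regression Kink Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chiang and Sasaki (2019) show that the quantile regression kink design (QRKD) identifies a weighted average of marginal treatment effects, even when the unobservables are multidimensional and enter non-monotonically.
Their proof separates scalar from vector unobservables, imports a formula for quantile derivatives, and takes limits of integrals over moving surfaces.
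We give a short, self-contained proof for all dimensions at once, by writing the outcome distribution as a sum of rank-invariant pieces.
Two of their five assumptions are not needed.
The others must be made precise in three places, and we show by examples that the theorem is false otherwise.
\end{abstract}

\section{Introduction}

The regression kink design of Card, Lee, Pei and Weber (2015) learns about a treatment from a change in the slope of the policy function $b$ that assigns it.
Its quantile version, studied by Chiang and Sasaki (2019, henceforth CS), is the ratio
\begin{equation}\label{eq:wald}
QRKD(\tau)=
\frac{\lim_{x\downarrow x_0}\frac{\partial}{\partial x}Q_{Y|X}(\tau|x)-\lim_{x\uparrow x_0}\frac{\partial}{\partial x}Q_{Y|X}(\tau|x)}
{b'(x_0^+)-b'(x_0^-)},
\end{equation}
where $x_0$ is the kink point and $Q_{Y|X}(\tau|x)=\inf\{y:P(Y\le y\mid X=x)\ge\tau\}$.
Let the outcome be $Y=g(b(X),X,\varepsilon)$, where $\varepsilon\in\R^M$ is unobserved and may be dependent on $X$.
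The main theorem of CS, their Theorem 1, states that (\ref{eq:wald}) is an explicit weighted average of the marginal effect $g_1=\partial g/\partial b$ over the individuals at the $\tau$-th conditional quantile.
This paper gives a simpler proof of that theorem.

To see where work can be saved, recall the original argument.
It first obtains a formula for the quantile derivative at $x\neq x_0$.
For $M=1$ this is done by the Leibniz rule.
For $M>1$ it is done by two lemmas of Sasaki (2015), which rest on a global parameterization of a moving surface and on the velocities of that surface.
A second argument then lets $x\to x_0$ in integrals whose domains and measures both move.

We show that the Leibniz rule in one variable is enough.
Near any point of the relevant level set, the outcome is monotone in some coordinate of $\varepsilon$, so rank invariance holds there once the other coordinates are fixed.
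Quantiles of such pieces do not add up, but their distribution functions do.
We therefore add first and invert last.
Each piece is continuously differentiable up to and including the kink point, so the limits in (\ref{eq:wald}) need no second argument.

Section \ref{sec:main} contains the entire proof.
It gives the full conclusion of CS, for every $M$ and $\tau$, with bounded or unbounded level sets, and including the existence of the limits in (\ref{eq:wald}).
Section \ref{sec:assumptions} compares the hypotheses.
Taken word for word, those of CS do not imply their conclusion, so we state them in the form in which their proof uses them.

Literature:
Hoderlein and Mammen (2007) interpret quantile derivatives as conditional means of structural derivatives.
Sasaki (2015) obtains the surface-integral weights with methods from fluid mechanics.
The closest calculation to ours is in Chernozhukov, Fern\'andez-Val, Hoderlein, Holzmann and Newey (2015, Lemma 1 and Theorem 2), who assume that one fixed coordinate is globally monotone; our Lemma \ref{lemma:block} is a local version of it.
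Wang and Zhang (2025) interpret (\ref{eq:wald}) as a quantile partial effect, assuming among other things that the outcome has a continuous conditional density.
Their Remark 4 passes from the kink of the distribution function to that of the quantile, as our last step does.
The derivative formula (\ref{eq:regular}) below is not new.
Versions appear in Kim and Pollard (1990), Uryasev (1994), Chernozhukov, Fern\'andez-Val and Luo (2018), and Feng, Hong and Nekipelov (2026).
Localization by a partition of unity is a textbook device, used for integrals over level sets by Chen and Gao (2025), among others.
Our contribution is to show that these elementary ideas prove the whole theorem of CS.
We invoke no result from any of these papers.

\section{Causal Interpretation of the QRKD Estimand}\label{sec:main}

Section \ref{sec:block} treats a single rank-invariant piece, and Section \ref{sec:general} adds the pieces up.

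\subsection{Building Block: Rank Invariance in One Coordinate}\label{sec:block}

Write $h(x,\epsilon)=g(b(x),x,\epsilon)$, $\gamma=1/\norm{\nabla_\epsilon h}$ and $g_2=\partial g/\partial x$.
Let $f(\epsilon|x)$ be the conditional density of $\varepsilon$ given $X=x$.
Letter subscripts on $h$ and $f$ denote partial derivatives.
The lower contour set and the level set are
$$
V(y,x)=\{\epsilon:h(x,\epsilon)\le y\}
\qquad\text{and}\qquad
L(y,x)=\{\epsilon:h(x,\epsilon)=y\}.
$$
Let $H^{M-1}$ be the Hausdorff measure.
All we use about it is that $H^0$ counts points, and that $dH^{M-1}=(1+\norm{\nabla r(s)}^2)^{1/2}ds$ on the graph of a $C^1$ function $r$ of $s\in\R^{M-1}$.\footnote{CS normalize $H^{M-1}$ differently. The constant factor cancels in the weights (\ref{eq:mu}).}

Fix $\tau\in(0,1)$ and let $y_0=Q_{Y|X}(\tau|x_0)$.
Let $J\ni y_0$ and $I\ni x_0$ be open intervals, which may be arbitrarily short.
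The two sides of the kink are $I_+=I\cap[x_0,\infty)$ and $I_-=I\cap(-\infty,x_0]$.
Both contain $x_0$, where derivatives in $x$ are one-sided.\footnote{As usual, $C^1$ means that the function and its first partial derivatives are jointly continuous. The implicit function theorem applies at $x_0$, because a function $u$ that is $C^1$ on one side has the $C^1$ extension $2u(x_0,\cdot)-u(2x_0-x,\cdot)$ to the other.}

\begin{assumption}\label{a:kink}
The function $b$ is continuous, and is differentiable away from $x_0$. Its derivative has finite one-sided limits $b'(x_0^+)\ne b'(x_0^-)$.
\end{assumption}

\begin{assumption}\label{a:smooth}
(i) $h$ is $C^1$ on $I_+\times\R^M$ and on $I_-\times\R^M$, and the chain rule holds at the kink:
\begin{equation}\label{eq:chain}
h_x(x_0^\pm,\epsilon)=g_1(b(x_0),x_0,\epsilon)\,b'(x_0^\pm)+g_2(b(x_0),x_0,\epsilon).
\end{equation}
(ii) $\nabla_\epsilon h(x,\cdot)\neq0$ on $L(y,x)$ for all $(y,x)\in J\times I$.
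(iii) $f$ and $f_x$ exist and are continuous on $\R^M\times I$.
(iv) $\int_{L(y_0,x_0)}f(\epsilon|x_0)\dH(\epsilon)>0$.
\end{assumption}

By part (ii), $L(y,x)$ is the boundary $\partial V(y,x)$ that appears in CS.

Fix one side $I_\pm$.
For a bounded continuous weight $\rho:\R^M\to\R$, let
$$
F_\rho(y,x)=\int_{V(y,x)}\rho(\epsilon)f(\epsilon|x)\,d\epsilon .
$$
We call $\rho$ \emph{regular} on a relatively open set $N\subset J\times I_\pm$ if $F_\rho$ is $C^1$ on $N$ and
\begin{equation}\label{eq:regular}
\frac{\partial F_\rho}{\partial y}=\int_{L(y,x)}\rho\gamma f\dH,
\qquad
\frac{\partial F_\rho}{\partial x}=\int_{V(y,x)}\rho f_x\,d\epsilon-\int_{L(y,x)}\rho h_x\gamma f\dH
\end{equation}
there, with absolutely convergent integrals.
Everything here is linear in $\rho$, so a finite sum of regular weights is regular.

\begin{lemma}\label{lemma:block}
Suppose that Assumption \ref{a:smooth} holds.
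Any $(\bar y,\bar x)\in J\times I_\pm$ and $\bar\epsilon\in\R^M$ have open neighborhoods $N\subset J\times I_\pm$ and $U\subset\R^M$ such that every continuous $\rho$ with compact support in $U$ is regular on $N$.
\end{lemma}

\begin{proof}
If $h(\bar x,\bar\epsilon)\ne\bar y$, choose $N$ and $U$ so that $h(x,\epsilon)-y$ keeps a strict sign on $N\times U$.
Then the surface integrals vanish and $F_\rho$ is either $0$ or $\int\rho f\,d\epsilon$.
Differentiation under the integral sign gives the claim.

If $h(\bar x,\bar\epsilon)=\bar y$, then $\nabla_\epsilon h(\bar x,\bar\epsilon)\ne0$.
After permuting and reflecting coordinates, we may write $\epsilon=(e,s)\in\R\times\R^{M-1}$ with $h_e>0$ near $(\bar x,\bar\epsilon)$.
(For $M=1$, omit $s$ and the integrals over it.)
The implicit function theorem gives $N$, a box $U=(\alpha,\beta)\times S$, and a $C^1$ function $r:N\times S\to(\alpha,\beta)$ such that, within $U$,
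$$
V(y,x)=\{e\le r(y,x,s)\},\qquad L(y,x)=\{e=r(y,x,s)\}.
$$
The derivatives of $r$ in $y$, $x$ and $s$ are $1/h_e$, $-h_x/h_e$ and $-\nabla_sh/h_e$.
Thus $F_\rho=\int_S\int_\alpha^{r}\rho f\,de\,ds$, and the Leibniz rule gives
$$
\frac{\partial F_\rho}{\partial y}=\int_S\frac{\rho f}{h_e}\bigg|_{e=r}ds,
\qquad
\frac{\partial F_\rho}{\partial x}=\int_S\bigg[\int_\alpha^r\rho f_x\,de-\frac{\rho h_xf}{h_e}\bigg|_{e=r}\bigg]ds .
$$
Both integrands are continuous in $(y,x,s)$ and vanish for $s$ outside a fixed compact subset of $S$.
This justifies differentiating under $\int_S$ and shows that both derivatives are continuous.
Finally, on the graph of $r$ we have $dH^{M-1}=(1+\norm{\nabla_sh}^2/h_e^2)^{1/2}ds$, that is, $ds/h_e=\gamma\dH$.
The last display is therefore (\ref{eq:regular}).
\end{proof}

\subsection{General Result: Adding Up the Blocks}\label{sec:general}

Finitely many blocks cover any bounded set of unobservables.
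The remainder is controlled by
$$
T_R(y,x)=\int_{L(y,x)\cap\{\norm{\epsilon}\ge R\}}(1+|h_x|)\gamma f\dH
+\int_{V(y,x)\cap\{\norm{\epsilon}\ge R\}}|f_x|\,d\epsilon .
$$

\begin{assumption}\label{a:tail}
As $R\to\infty$, $T_R\to0$ uniformly on $J\times I_+$ and on $J\times I_-$.
\end{assumption}

This is the domination condition of CS (their Assumption 5), which concerns the same three integrands, in a locally uniform form.
Section \ref{sec:assumptions} shows that it holds whenever dominated convergence applies to these integrals.
The weights of CS are given by
\begin{equation}\label{eq:mu}
\mu(B)=\frac1D\int_B\frac{f(\epsilon|x_0)}{\norm{\nabla_\epsilon h(x_0,\epsilon)}}\dH(\epsilon),
\qquad
D=\int_{L(y_0,x_0)}\frac{f(\epsilon|x_0)}{\norm{\nabla_\epsilon h(x_0,\epsilon)}}\dH(\epsilon),
\end{equation}
for Borel sets $B\subset L(y_0,x_0)$.

\begin{theorem}[Chiang and Sasaki]\label{theorem:main}
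Under Assumptions \ref{a:kink}, \ref{a:smooth} and \ref{a:tail}, the limits in (\ref{eq:wald}) exist, $\mu$ is a probability measure on $L(y_0,x_0)=\partial V(y_0,x_0)$, and
\begin{equation}\label{eq:id}
QRKD(\tau)=\int_{\partial V(y_0,x_0)}g_1(b(x_0),x_0,\epsilon)\,d\mu(\epsilon).
\end{equation}
\end{theorem}

\begin{proof}
Let $F(y,x)=P(Y\le y\mid X=x)$, which is $F_\rho$ for $\rho\equiv1$.
Work on either side $I_\pm$.

\emph{Step 1: Add.}
Let $\rho_R(\epsilon)=\min\{1,\max\{0,R+1-\norm{\epsilon}\}\}$ and fix $(\bar y,\bar x)\in J\times I_\pm$.
Finitely many of the sets $U_j$ from Lemma \ref{lemma:block}, with their neighborhoods $N_j$ of $(\bar y,\bar x)$, cover the compact support of $\rho_R$.
Take a partition of unity, i.e., continuous functions $\chi_j\ge0$ with compact support in $U_j$ that sum to one on the support of $\rho_R$ (Rudin, 1987, Theorem 2.13).
Then $\rho_R=\sum_j\chi_j\rho_R$ is regular on $\bigcap_jN_j$.
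Since $(\bar y,\bar x)$ was arbitrary, $\rho_R$ is regular on all of $J\times I_\pm$.

As $R\to\infty$, $F_{\rho_R}\to F$ pointwise.
By Assumption \ref{a:tail}, the integrals in (\ref{eq:regular}) converge absolutely for $\rho\equiv1$.
The right-hand sides for $\rho\equiv1$ and for $\rho_R$ differ by at most $T_R$, so the derivatives of $F_{\rho_R}$ converge uniformly.
Hence $F$ is $C^1$ on $J\times I_\pm$ and satisfies (\ref{eq:regular}) with $\rho\equiv1$.

\emph{Step 2: Invert.}
The number $D=\partial F(y_0,x_0)/\partial y$ is finite by Step 1 and positive by Assumption \ref{a:smooth} (iv), so $\mu$ is a probability measure.
Continuity of $F(\cdot,x_0)$ at $y_0$ gives $F(y_0,x_0)=\tau$.
By the implicit function theorem, the equation $F(q(x),x)=\tau$ has a $C^1$ solution for $x\in I_\pm$ near $x_0$, with $q(x_0)=y_0$.
Since $F(\cdot,x)$ is nondecreasing and has a positive derivative at $q(x)$, we have $q(x)=Q_{Y|X}(\tau|x)$.
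Continuity of $q'$ and (\ref{eq:regular}) now give
$$
\lim_{x\to x_0^\pm}\frac{\partial}{\partial x}Q_{Y|X}(\tau|x)
=-\frac1D\frac{\partial F}{\partial x}(y_0,x_0^\pm)
=\int h_x(x_0^\pm,\epsilon)\,d\mu(\epsilon)-\frac1D\int_{V(y_0,x_0)}f_x(\epsilon|x_0)\,d\epsilon .
$$
The last term is the same on both sides of the kink.
By (\ref{eq:chain}), the two $\mu$-integrable functions $h_x(x_0^+,\cdot)$ and $h_x(x_0^-,\cdot)$ differ by $[b'(x_0^+)-b'(x_0^-)]\,g_1(b(x_0),x_0,\cdot)$.
Subtracting the two limits and dividing by $b'(x_0^+)-b'(x_0^-)\ne0$ proves (\ref{eq:id}).
\end{proof}

The proof also explains the weights.
Within a block and for fixed $s$, the factor $f/h_e$ is the ordinary change-of-variables density of the outcome.
The expression $\gamma f\dH$ is $(f/h_e)\,ds$ written in a form that does not depend on which coordinate was chosen, and this is why different blocks can be added.

\section{Relation to the Original Assumptions}\label{sec:assumptions}

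\subsection{Conditions That Are Not Needed}

Assumptions \ref{a:kink}, \ref{a:smooth} and \ref{a:tail} correspond to Assumptions 1, 2 and 5 of CS, and are imposed only near $(y_0,x_0)$.
We do not use their Assumption 3.
It requires $\partial V(y,x)$ to be finite when $M=1$.
When $M>1$, it requires a parameterization $\Pi_{y,x}:\Sigma\to\partial V(y,x)$ by a single rectangle $\Sigma$, along which the velocities $\gamma$ and $-h_x\gamma$ vary continuously in $L^1(\Sigma)$.
This forces the level set to be connected, whereas Theorem \ref{theorem:main} allows any number of components.
Nor do we use their Assumption 4, that $\gamma$ and the density lie in conjugate spaces $L^p$ and $L^q$ on $\partial V(y,x)$.
Differentiability of $f$ in $\epsilon$ and $L^1$-continuity of $x\mapsto f(\cdot|x)$ are dropped as well.

\subsection{Conditions That Must Be Made Precise}

In three places our wording is stronger than the printed wording of CS.
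In each place, an example in Appendix \ref{sec:examples} satisfies all five printed assumptions and violates (\ref{eq:id}).

\begin{enumerate}
\item[(a)]
CS state the smoothness of $h$ separately in $\epsilon$ and in $x\neq x_0$.
Their proof applies the implicit function theorem and the chain rule, and passes to the limit at $x_0$ in the derivatives of $h$.
Assumption \ref{a:smooth} (i) accordingly asks for joint smoothness up to $x_0$, with (\ref{eq:chain}).
See Example \ref{ex:joint}.

\item[(b)]
CS bound $\gamma f$ and $|h_x|\gamma f$ on $\partial V(y,x)$, and $|f_x|$ on $V(y,x)$, by integrable functions in order to apply dominated convergence.
The printed bounds may depend on $(y,x)$ arbitrarily, so they assert only that each integral is finite.
Assumption \ref{a:tail} supplies the missing uniformity.
See Examples \ref{ex:volume} and \ref{ex:surface}, one for each term of $T_R$.

\item[(c)]
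CS require $\nabla_\epsilon h\ne0$ on the boundary $\partial V(y,x)$, which they treat as the set of individuals with outcome $y$.
That set is $L(y,x)$, and the boundary can miss local maximizers of $h(x,\cdot)$ that belong to it.
Assumption \ref{a:smooth} (ii) is therefore stated on $L(y,x)$.
See Example \ref{ex:level}.
\end{enumerate}

There are several ways to make the bounds in (b) uniform.
The next result, which the proof of Theorem \ref{theorem:main} does not use, shows that our choice is not restrictive.
It is proved in Appendix \ref{sec:prop}.

\begin{proposition}\label{prop:tail}
Suppose that Assumption \ref{a:smooth} holds. Up to shrinking $I$ and $J$:\\
(i) Assumption \ref{a:tail} holds if and only if $T_0$ is finite and continuous on each of $J\times I_+$ and $J\times I_-$.\\
(ii) If $\Pi_{y,x}$ maps a compact $\Sigma$ onto $L(y,x)$, and $\Pi_{y,x}(s)$ is continuous in $(s,x)$ and in $(s,y)$ as in CS, then the surface term of $T_R$ is identically zero for large $R$.
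\end{proposition}

Suppose that dominated convergence applies to the three integrals in (b) as $(y,x)$ varies in $J\times I_\pm$, through any parameterization and with any envelopes.
The same envelopes then serve for the absolute values of the integrands.
Hence $T_0$ is finite and continuous, and Assumption \ref{a:tail} holds by part (i).
By part (ii), when $\Sigma$ is compact it suffices that $|f_x|$ have an integrable bound free of $x$.

Unbounded level sets are covered too.
In the random coefficient model of CS (their Corollary 1), the level sets are hyperplanes, $\gamma\le1$, and $|h_x|\le C\norm{\epsilon}$ near $x_0$.
There Assumption \ref{a:tail} holds if, for instance, $f+|f_x|\le C(1+\norm{\epsilon})^{-M-2}$.

\section{Summary}

The causal interpretation of the QRKD estimand without rank invariance follows from the calculation with rank invariance.
A partition of unity splits the conditional distribution function into pieces that the Leibniz rule differentiates.
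Their sum is continuously differentiable on each side of the kink, up to the kink point.
Inverting it and comparing the two sides gives the theorem of Chiang and Sasaki in every dimension.

\appendix
\section{Mathematical Appendix}

This appendix supports Section \ref{sec:assumptions} only.

\subsection{Proof of Proposition \ref{prop:tail}}\label{sec:prop}

\begin{proof}
(i) Let $W_R$ be $T_0$ with the factor $\rho_R$ inserted in both integrals.
By the partition of unity in Step 1, $W_R$ is locally a finite sum of terms of the form $\int\rho|f_x|\,d\epsilon$ or
$$
\int_S\bigg[\frac{\rho(1+|h_x|)f}{h_e}\bigg|_{e=r}+\int_\alpha^r\rho|f_x|\,de\bigg]ds,
$$
with $\rho$ continuous and compactly supported.
So $W_R$ is finite and continuous.
Moreover, $W_R\uparrow T_0$ and $T_{R+1}\le T_0-W_R\le T_R$.
Assumption \ref{a:tail} thus says that $W_R\to T_0$ uniformly, which makes $T_0$ finite and continuous.
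Conversely, continuous functions that increase to a finite continuous limit converge uniformly on compact sets (Dini's theorem).

(ii) Take $y_-<y_0<y_+$ in $J$ and a compact interval $I'\subset I$ with $x_0$ in its interior.
By compactness, one ball contains the sets $L(y,x_0)$ for $y\in[y_-,y_+]$ and the sets $L(y_\pm,x)$ for $x\in I'$.
Let $\epsilon$ lie outside this ball.
The continuous function $h(\cdot,\epsilon)$ is outside $[y_-,y_+]$ at $x_0$ and never equals $y_\pm$ on $I'$, so it stays outside $[y_-,y_+]$ on $I'$.
The ball therefore contains $L(y,x)$ for all $(y,x)\in[y_-,y_+]\times I'$.
\end{proof}

\subsection{Counterexamples to the Word-for-Word Statement}\label{sec:examples}

Throughout, $X$ is uniform on $[-1,1]$, $x_0=0$ and $b(x)=|x|$.
Fix a smooth function $k$ supported in $[1,3]$ with $0\le k\le1$, $|k'|<1$ and $k(2)>0$.
Let $\Phi$ be the standard normal distribution function.
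In Examples \ref{ex:joint}--\ref{ex:surface}, $g$ does not depend on $b$, so the right-hand side of (\ref{eq:id}) is zero.
In the examples with $M=1$, $\partial V(y,x)$ consists of one or two points at which $h_\epsilon\ne0$ and $f>0$, so all printed conditions on $\partial V(y,x)$ hold.

\begin{example}[Separate smoothness]\label{ex:joint}
Let $g=\epsilon+|x|k(\epsilon/x)$ for $x\ne0$ and $g=\epsilon$ for $x=0$.
Let $\varepsilon\sim N(2x,1)$ given $X=x$.
For each $\epsilon$, $h(\cdot,\epsilon)$ is smooth, because it is constant near $x=0$.
For each $x$, $h(x,\cdot)$ is smooth with a positive derivative.
The conditional median is therefore $h(x,2x)=2x+k(2)|x|$, and $QRKD(1/2)=k(2)>0$.
\end{example}

\begin{example}[No uniformity in the volume term]\label{ex:volume}
Let $g=\epsilon$ and
$$
f(\epsilon|x)=\frac1{\pi(1+\epsilon^2)}+\frac{x^2}{40}\big[k(|x|\epsilon)-k(-|x|\epsilon)\big].
$$
The second term has integral zero and is supported in $1\le|x\epsilon|\le3$, where the first term is at least $x^2/(10\pi)$.
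So $f$ is a positive, smooth density.
The second term has $L^1$ norm $O(|x|)$, so $f(\cdot|x)$ is $L^1$-continuous at $x=0$ as well as elsewhere.
For each $x$, $f_x(\cdot|x)$ has compact support.
With $\kappa=\frac1{40}\int k$, we have $F(y,x)=\frac12+\frac1\pi\arctan y-\kappa|x|$ for $|y|<1$.
The conditional median is $\tan(\pi\kappa|x|)$, and $QRKD(1/2)=\pi\kappa>0$.
\end{example}

\begin{example}[No uniformity in the surface term]\label{ex:surface}
Let $M=2$ and $g=\epsilon_1+k(x\epsilon_2)$.
Let $\varepsilon_1$ be standard normal and $\varepsilon_2$ standard Cauchy, with $\varepsilon_1$, $\varepsilon_2$ and $X$ independent.
Each level set is a graph over $\epsilon_2$ with bounded slope.
On it, $f$ is integrable, $\gamma\le1$, and $h_x$ is bounded.
This gives Assumptions 4 (with $p=\infty$, $q=1$) and 5 of CS.
Their Assumption 3 holds with $\Sigma=(0,1)$ and $\epsilon_2=\Phi^{-1}(s)$, since the velocities are continuous and bounded by $1+|\Phi^{-1}(s)|$.
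The substitution $t=x\epsilon_2$ gives
$$
F(y,x)=\Phi(y)-|x|\,c(y,x),
\qquad
c(y,x)=\int_1^3\frac{\Phi(y)-\Phi(y-k(t))}{\pi(x^2+t^2)}\,dt .
$$
The function $c$ is smooth and positive.
Implicit differentiation on each side yields $QRKD(\tau)=c(y_0,0)/\Phi'(y_0)>0$ for every $\tau$.
\end{example}

\begin{example}[Boundary in place of level set]\label{ex:level}
CS impose their conditions for $y$ in a set $\mathcal Y$ that they leave unspecified.
It was $\R$ in the examples above, and here it is $(-1,1)$.
Let $u$ be smooth, with $u=0$ on $(-\infty,-3]$, $u(\epsilon)=\epsilon$ on $[-2,\infty)$, and a single critical point in $(-3,-2)$, where necessarily $u<-2$.
Let $g=u(\epsilon)+b\,k(\epsilon+2)$, with $\varepsilon$ standard normal and independent of $X$.
Given $X=x$, the outcome has an atom of mass $\Phi(-3)$ at zero, and $F(0,x)\to\frac12$ as $x\to0$.
For $\frac12-\Phi(-3)<\tau<\frac12$, the conditional quantile is thus zero for all small $x$, and $QRKD(\tau)=0$.
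However, $V(0,0)=(-\infty,0]$ has the single boundary point $0$, where $g_1=k(2)>0$.
\end{example}

\end{document}
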